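# Quadratic Rank Lower Bounds for Lifted Knapsack Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli gave two fast procedures for lifting knapsack cover inequalities approximately. We ask how much these procedures gain, and how much they leave to exact lifting. We consider five kinds of cuts, in this order: up-lifted cover inequalities, knapsack cover inequalities, and knapsack cover inequalities lifted by mixed-integer rounding, by superadditivity, and exactly. For each of the last four kinds, we construct a knapsack polytope with a facet of that kind which the earlier kinds never imply. This holds even if they are derived, round after round, from every inequality in the original variables that is valid for the current relaxation. If each round also includes all Chvátal-Gomory cuts, the worst-case number of rounds is $\Theta(n\min\{n,\log W\})$, for at most $n$ variables and weights at most $W$, where $W\ge n^{10}$. In particular, a single 0-1 knapsack constraint can have Chvátal rank $\Theta(n^2)$. Our instances are constructed deterministically in polynomial time.

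**Keywords:** knapsack cover inequalities; lifting; Chvátal rank; polyhedral combinatorics

## 1 Introduction

Let $a\in\mathbb Z^n_+$ and let $d$ be a positive integer. The constraint $a^Tx\ge d$ defines a *knapsack polytope* and its *continuous relaxation*:
$$P=\operatorname{conv}\{x\in\{0,1\}^n: a^Tx\ge d\},\qquad Q_0=\{x\in[0,1]^n: a^Tx\ge d\}.$$
The more familiar packing form is obtained by complementing all variables.

The best-known cuts for $P$ are the lifted cover inequalities [2, 17]. Carr *et al.* [5] introduced a different family, the *knapsack cover inequalities* (KCIs). Letchford and Souli [14] showed how to lift KCIs approximately, either by mixed-integer rounding (MIR) or with a stronger superadditive function. They also suggested comparing the resulting cuts with lifted cover inequalities.

An obvious way to get more out of a cheap procedure is to apply it again, to combinations of the cuts already found. We show that this cannot replace exact lifting, even when only one variable has to be lifted. Adding all Chvátal-Gomory (CG) cuts in every round does eventually yield the exactly lifted inequality, but it can take $\Omega(n^2)$ rounds. Up to a constant factor, no polytope in the unit cube needs more [8]. The same separation holds between the superadditive and MIR procedures, between the MIR procedure and unlifted KCIs, and between KCIs and up-lifted cover inequalities.

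As a by-product, $Q_0$ can have quadratic Chvátal rank. To our knowledge, no superlinear bound was known for a single knapsack constraint. The quadratic example of Rothvoß and Sanità [15], whose method we build on, is randomised and is defined as a convex hull of exponentially many points. Ours is deterministic and is defined by one inequality and the variable bounds.

Section 2 gives the background, Section 3 contains the results, and Section 4 discusses their limits. We write $N$ for the set of items and $v(T)$ for $\sum_{i\in T}v_i$. The distance from a real number $r$ to the nearest integer is $\langle r\rangle$, and $\log$ has base 2. We assume that $P$ is full-dimensional, i.e., that $a(N)-a_i\ge d$ for all $i$.

## 2 Literature Review

We describe the relevant inequalities in Subsection 2.1 and the known results on Chvátal rank in Subsection 2.2.

### 2.1 Covers, knapsack covers and lifting

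Let $S\subset N$ be such that $\delta=d-a(S)$ is positive. Then $C=N\setminus S$ is a *cover*. By a *lifted cover inequality* (LCI) we mean any valid inequality of the form
$$x(C)\ge 1+\sum_{i\in S}\gamma_i(1-x_i),\qquad\gamma\ge0. \tag{1}$$
In packing form, these are the up-lifted cover inequalities. The cover need not be minimal, and the lifting may be simultaneous.

Now let $L=\{i\in C: a_i>\delta\}$ and $R=C\setminus L$. A *lifted KCI* [14] is a valid inequality of the form
$$\sum_{i\in R}a_ix_i+\delta\,x(L)\ge\delta+\sum_{i\in S}\gamma_i(1-x_i). \tag{2}$$
The KCI itself has $\gamma=0$. When $S=\emptyset$, it is the coefficient reduction of Crowder *et al.* [7]. We always assume that $L\ne\emptyset$, as the KCI is otherwise valid for $Q_0$.

Put $a^+=\max_{i\in L}a_i$ and $\Delta=a^+-\delta$. The MIR procedure of [14] sets $\gamma_i=f(a_i)$, and the superadditive procedure sets $\gamma_i=h(a_i)$, where
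$$f(r)=\delta\lfloor r/a^+\rfloor+\max\{0,(r\bmod a^+)-\Delta\},$$
$$h(r)=\min\{y+\delta|T| : T\subseteq L,\ y\ge0,\ y+a(T)\ge\delta+r\}-\delta.$$
Both functions are non-negative, and both give valid inequalities [14]. In *exact sequential lifting*, the items of $S$ are treated one at a time, and each receives the largest coefficient that preserves validity.

### 2.2 Chvátal rank

Let $Q\subseteq[0,1]^n$ be compact and convex. A *CG cut* for $Q$ is an inequality $\pi^Tx\ge\lceil\min_{y\in Q}\pi^Ty\rceil$ with $\pi\in\mathbb Z^n$. Adding all CG cuts gives the closure $Q^{(1)}$, and doing so $r$ times gives $Q^{(r)}$. The *Chvátal rank* of an inequality is the least $r$ for which it is valid for $Q^{(r)}$. The rank of $Q$ is the least $r$ for which $Q^{(r)}$ is the integer hull of $Q$.

Our upper bounds use three known facts.

* **(F1)** If $Q$ is a rational polytope, then so is $Q^{(1)}$, and $F^{(1)}=Q^{(1)}\cap F$ for every face $F$ of $Q$ [16].
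* **(F2)** If a rational polytope $Q\subseteq[0,1]^n$ has no integer point, then $Q^{(n)}=\emptyset$ [4].
* **(F3)** Every polytope in $[0,1]^n$ has Chvátal rank $O(n^2)$. This recent result of Del Pia [8] improves the $O(n^2\log n)$ bound of Eisenbrand and Schulz [9].

Chvátal *et al.* [6] gave lower bounds for the knapsack problem and several other problems, none exceeding $n$. Faenza *et al.* [10] showed that any fixed number of CG rounds leaves an unbounded integrality gap for minimum knapsack. As KCIs reduce this gap to 2 [5], their rank is unbounded. Gocht *et al.* [12] compared coefficient reduction with rounding in a different model, in which every linear combination must cancel a variable.

The closest work is that of Rothvoß and Sanità [15], who proved that the convex hull of a semi-random knapsack polytope and one fractional point has rank $\Omega(n^2)$. We borrow three ideas from them: following a point as it moves towards a facet, choosing weights that have no good simultaneous Diophantine approximation, and using three sets of binary weights to fill the knapsack exactly.

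## 3 The Rank of Lifted Knapsack Cover Inequalities

Subsection 3.1 states the main theorem. The instances are built in Subsections 3.2 and 3.3. Subsection 3.4 deals with repeated lifting, Subsection 3.5 with CG cuts, and Subsection 3.6 with the matching upper bound.

### 3.1 Motivation and main result

**Example 1:** Let $a=(2,2,2,2,3,3,3,5)^T$, $d=6$ and $S=\{1\}$. Then $\delta=4$, $L=\{8\}$ and $f(2)=h(2)=1$. The exact lifting coefficient is 2, because item 8 must be accompanied by an item of weight at least 2. Exact lifting therefore gives
$$2(x_1+\dots+x_4)+3(x_5+x_6+x_7)+4x_8\ge6.\qquad\square$$

One might hope to recover such a loss by iterating. To make this precise, we assign *levels* to cuts:

| Level | Cuts |
|---|---|
| 0 | LCIs |
| 1 | KCIs |
| 2 | KCIs lifted with $f$ |
| 3 | KCIs lifted with $h$ |
| 4 | KCIs lifted exactly and sequentially |

Let $Q$ be a compact convex set with $P\subseteq Q\subseteq Q_0$. A *source* is any rational inequality in $x$ that is valid for $Q$. To derive cuts from a source, we scale it to integers and complement the variables with negative coefficients. We then apply Subsection 2.1 with any admissible set $S$, and undo the complementation.

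A *round of level $j$* adds to $Q$ all cuts of levels $0,\dots,j$ from all sources. A *mixed round of level $j$* adds all CG cuts for $Q$ as well. Either kind of round produces a compact convex set containing $P$.

**Theorem 1** *There are constants $c>0$ and $n_0$ with the following property. Let $j\in\{1,2,3,4\}$, and let $n\ge n_0$ and $W\ge n^{10}$ be integers. One can construct, in deterministic time polynomial in $n$ and $\log W$, a knapsack constraint with at most $n$ variables and weights in $\{1,\dots,W\}$, together with a cut of level $j$ derived from it. The cut defines a facet of $P$. Starting from $Q_0$, it is still violated by some point of the relaxation*

*(a) after any number of rounds of level $j-1$;*

*(b) after $\lfloor c\,n\min\{n,\log W\}\rfloor$ mixed rounds of level $j-1$.*

*For $j=4$, the cut is obtained by lifting a single variable.*

### 3.2 The small items

Each instance has at most four large items and many small ones. We begin with the numbers that replace the random weights of [15]. In the language of coding theory, the next proof concatenates [11] a Chinese remainder code [13] with short codes found greedily. A related use of small primes appears in [1].

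**Lemma 1** *Let $k$ be a sufficiently large integer, let $\kappa=\lceil\log k\rceil$, and let $m$ be a positive multiple of $20k\kappa$. In time polynomial in $m$, one can compute an integer $A$ with $2\le A\le k^{4k}$ and integers $c_1,\dots,c_m\in[A,2A)$ such that*
$$\sum_{i=1}^m\langle tc_i/A\rangle\ge m/80\qquad(t=1,\dots,k^k).$$

**Proof.** For large $k$, the interval $(k,k^2]$ contains $2k$ distinct primes. Let $A$ be their product.

Fix one of these primes $p$. Say that $s\in\{0,\dots,p-1\}$ is *good* for $t\in\{1,\dots,p-1\}$ if $\langle st/p\rangle\ge1/8$. For each $t$, at most $p/4+1\le p/2$ values of $s$ are not good.

We choose $10\kappa$ values of $s$ one after another, allowing repetitions. Let $G(t)$ count the choices so far that are good for $t$, and let $\Phi=\sum_{t=1}^{p-1}2^{-G(t)}$. After a uniformly random choice, the expected new value of $\Phi$ is at most $3\Phi/4$. By trying all $p$ values, we can therefore reduce $\Phi$ by this factor at each step. At the end,
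$$\Phi\le k^2(3/4)^{10\kappa}\le2^{2\kappa}2^{-4\kappa}=2^{-2\kappa},$$
so $G(t)\ge2\kappa$ for every $t$.

For each prime $p$ and each value $s$ chosen for it, list the integer $A+As/p$. The list has $20k\kappa$ entries. A positive integer $t\le k^k$ is divisible by fewer than $k$ of the primes, and each of the other primes contributes at least $2\kappa/8$ to the sum. The total is thus at least $k\kappa/4=20k\kappa/80$. Repeating the list $m/(20k\kappa)$ times gives the result. □

Let $\ell=\lceil\log A\rceil$ and $q=m+3\ell$. The set $I$ of *small items* consists of pairs, the two items of a pair having equal weight. There are:

* $m$ *coding* pairs, with item weights $c_1,\dots,c_m$;
* three groups of $\ell$ *binary* pairs, each group having item weights $A+2^0,\dots,A+2^{\ell-1}$;
* $4q+1$ *anchor* pairs, with item weight $A$.

All of these weights lie in $[A,2A)$, and some are at least $3A/2$. Let $U=a(I)/2$. Since $\ell\le4k\kappa\le m/5$ and $m\ge20$, we have
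$$|I|\le16m+2,\qquad100A\le5mA\le U\le10mA. \tag{3}$$

Let $Y$ be the set of vectors in $\{0,1\}^I$ of weight exactly $U$. It contains every vector that selects one item from each pair, so $(\frac12,\dots,\frac12)\in\operatorname{conv}Y$. For $\pi\in\mathbb R^I$, define
$$\omega(\pi)=\tfrac12\pi(I)-\min_{y\in Y}\pi^Ty.$$
The next lemma says that $\omega(\pi)$ can be small only if $\pi$ is nearly proportional to the weights.

**Lemma 2** *Let $\pi\in\mathbb R^I$. Sum the two coefficients of each anchor pair, and let $t$ be the median of these sums. Then*
$$\sum_{i\in I}\Big|\pi_i-\frac{t\,a_i}{2A}\Big|\le10\,\omega(\pi).$$
*If $\pi$ is integral, then so is $t$. If, in addition, $1\le t\le k^k$, then $\omega(\pi)\ge m/160$.*

**Proof.** Put $e_i=\pi_i-ta_i/(2A)$ and $\omega=\omega(\pi)$. By the definition of $Y$, we have $\omega(e)=\omega$. For a pair $p=\{i,i'\}$, let $b_p=a_i$, $E_p=e_i+e_{i'}$ and $D_p=|e_i-e_{i'}|$. Selecting from each pair the item with smaller $e_i$ shows that
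$$\sum_pD_p\le2\omega. \tag{4}$$

Call a vector $v$ with entries $v_p\in\{1,0,-1\}$ *balanced* if $\sum_pb_pv_p=0$. Given such a vector, select from pair $p$ no item if $v_p=1$, the item with smaller $e_i$ if $v_p=0$, and both items if $v_p=-1$. This selection lies in $Y$, and hence
$$\sum_pv_pE_p\le2\omega. \tag{5}$$

Let $E_{\rm cod}$, $E_{\rm bin}$ and $E_{\rm anc}$ be the sums of $|E_p|$ over the three types of pairs. By the choice of $t$, the anchor pairs can be divided into $2q$ *upper* pairs with $E_p\ge0$, $2q$ *lower* pairs with $E_p\le0$, and one pair with $E_p=0$. Take $v_p=1$ on the upper pairs, $v_p=-1$ on the lower pairs, and $v_p=0$ elsewhere. Then (5) gives
$$E_{\rm anc}\le2\omega. \tag{6}$$

We now build a second balanced vector, starting from $v=0$. Let $B$ be the binary group with the smallest sum of $|E_p|$.

1. On the coding pairs and the other two binary groups, let $v_p$ be the sign of $E_p$.
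2. Set $v_p=1$ on a subset of $B$, chosen so that $\sum_pb_pv_p=rA$ for an integer $r$. This is possible because $2^\ell\ge A$. Note that $|r|\le2q$.
3. If $r>0$, set $v_p=-1$ on $r$ lower pairs. If $r<0$, set $v_p=1$ on $|r|$ upper pairs.

Step 1 contributes at least $E_{\rm cod}+\frac23E_{\rm bin}$ to the left-hand side of (5). Step 2 contributes at least $-\frac13E_{\rm bin}$, and step 3 contributes a non-negative amount. Thus
$$E_{\rm cod}+\tfrac13E_{\rm bin}\le2\omega. \tag{7}$$

Since $|e_i|+|e_{i'}|\le D_p+|E_p|$, inequalities (4), (6) and (7) give $\sum_i|e_i|\le2\omega+2\omega+6\omega$.

Finally, suppose that $\pi$ is integral. Then $t$ is a sum of two integers, and the coding pair of weight $c_i$ has $|E_p|\ge\langle tc_i/A\rangle$. If $1\le t\le k^k$, then Lemma 1 and (7) give $2\omega\ge m/80$. □

### 3.3 The four instances

Instance $j$ has item set $N=J\cup I$, where $J=\{1,\dots,|J|\}$ is the set of *large items*. Its *target* is the inequality $\alpha^Tx\ge\alpha_0$, where $\alpha_i=a_i$ for $i\in I$ and the remaining data are as follows.

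| $j$ | Weights on $J$ | $d$ | $\alpha$ on $J$ | $\alpha_0$ |
|---|---|---|---|---|
| 1 | $2U$ | $U$ | $U$ | $U$ |
| 2 | $2U,2U$ | $3U$ | $U,U$ | $2U$ |
| 3 | $2U,2U,2U,5U$ | $8U$ | $U,U,U,3U$ | $5U$ |
| 4 | $U-1$ | $U$ | $U-A$ | $U$ |

In each case $P$ is full-dimensional, and the target is a cut of level $j$:

1. Take $S=\emptyset$, so that $\delta=U$ and $L=\{1\}$.
2. Take $S=\{2\}$. Then $\delta=U$, $L=\{1\}$ and $f(2U)=U$.
3. Take $S=\{3,4\}$. Then $\delta=U$, $L=\{1,2\}$, $h(2U)=U$ and $h(5U)=3U$.
4. Let $S$ consist of one anchor item, so that $\delta=U-A$ and $L=\{1\}$. A feasible solution either has small items of total weight at least $U$, or has item 1 and at least one small item. So the lifting coefficient $A$ is valid. The solution consisting of item 1 and another anchor item shows that it cannot be increased.

Instance 4 is modelled on Example 1. In it, both approximate procedures give the coefficient 1 instead of $A$.

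Next, we list $|J|+1$ *reference points* for each instance. The coordinates of the large items come before the semicolon. A number after the semicolon is the common value of all small coordinates. The vector $y^*$ equals $\frac12$ on one anchor pair and 0 on the other small items.

| $j$ | Reference points |
|---|---|
| 1 | $(0;\frac12),\ (1;0)$ |
| 2 | $(1,0;\frac12),\ (0,1;\frac12),\ (1,1;0)$ |
| 3 | $(1,0,0,1;\frac12),\ (0,1,0,1;\frac12),\ (0,0,1,1;\frac12),\ (1,1,0,1;0),\ (1,1,1,0;1)$ |
| 4 | $(0;\frac12),\ (1;y^*)$ |

These points lie in $P$ and satisfy the target at equality. Their restrictions to $J$ are affinely independent. The first point in each row remains feasible if its small part is replaced by any member of $Y$.

Let $x^0$ be the average of the reference points. Its small coordinates lie in $[\frac14,\frac12]$. Put
$$\varepsilon_0=10^{-8}/m.$$
For $0\le\varepsilon\le\varepsilon_0$, let $x^\varepsilon$ be obtained from $x^0$ by subtracting $\varepsilon$ from every small coordinate. In each instance $a^Tx^0-d\ge(A-1)/2$, while (3) gives $\varepsilon U\le10^{-7}A$. Hence
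$$x^\varepsilon\in Q_0,\qquad\alpha^Tx^\varepsilon=\alpha_0-2\varepsilon U. \tag{8}$$

We now show that a valid inequality can cut off $x^\varepsilon$ only if it is very close to the target.

**Lemma 3** *The target defines a facet of $P$. Moreover, let $0<\varepsilon\le\varepsilon_0$, and suppose that $\pi^Tx\ge\pi_0$ is valid for $P$ and violated by $x^\varepsilon$. Then:*

*(i) there is a $\lambda>0$ such that $|\pi_0/\lambda-\alpha_0|+\sum_{i\in N}|\pi_i/\lambda-\alpha_i|\le A/50$;*

*(ii) if $\pi$ is integral and $\varepsilon\ge k^{-k}$, then $\varepsilon\,\pi(I)\ge m/800$.*

**Proof.** Consider any inequality $\pi^Tx\ge\pi_0$ that is valid for $P$, and let $\sigma\ge0$ be its slack at $x^0$. Its slack at each reference point lies in $[0,5\sigma]$. Apply Lemma 2 to the restriction of $\pi$ to $I$, obtaining $t$ and $\omega$. Replacing the small part of the first reference point by a minimiser over $Y$ shows that $\omega\le5\sigma$.

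Put $\lambda=t/(2A)$, $e=\pi-\lambda\alpha$ and $e_0=\pi_0-\lambda\alpha_0$. By Lemma 2,
$$\sum_{i\in I}|e_i|\le50\sigma,\qquad\text{and so}\qquad|\pi(I)-2\lambda U|\le50\sigma. \tag{9}$$
The slack at a reference point $z$ equals $e^Tz-e_0$. Therefore
$$\Big|\sum_{i\in J}e_iz_i-e_0\Big|\le55\sigma.$$
The vectors $(z_J,1)$ are the rows of a non-singular 0-1 matrix of order at most 5. By Cramer's rule, the entries of its inverse have absolute value at most $4!=24$. So $|e_0|$ and each $|e_i|$ with $i\in J$ are at most $5\cdot24\cdot55\,\sigma=6600\,\sigma$. Altogether,
$$|e_0|+\sum_{i\in N}|e_i|\le40000\,\sigma. \tag{10}$$

The point $x^0$ lies on the boundary of $P$, and hence on some facet. Applying (10) with $\sigma=0$ shows that this facet is defined by the target.

Now suppose that $x^\varepsilon$ violates the inequality. Then
$$\sigma<\varepsilon\,\pi(I)\le2\varepsilon\lambda U+50\varepsilon\sigma,$$
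so $\sigma<4\varepsilon\lambda U$. In particular, $\lambda>0$. Since $\varepsilon U\le10^{-7}A$, part (i) follows from (10).

In part (ii), $t$ is a positive integer. If $t\le k^k$, then Lemma 2 gives
$$\varepsilon\,\pi(I)>\sigma\ge\omega/5\ge m/800.$$
If $t>k^k$, then (9) and (3) give $\pi(I)\ge(2-200\varepsilon)\lambda U\ge\lambda U\ge tm$, and so $\varepsilon\,\pi(I)\ge m$. □

### 3.4 Repeated lifting

The following lemma restricts the points that the two approximate procedures can cut off. It holds for any knapsack constraint, and so for any source.

**Lemma 4** *Suppose that $x\in[0,1]^N$ satisfies $a^Tx\ge d$ but violates (2), where $\gamma$ is obtained from $f$ or $h$ and has positive components. Then*
$$x(L)>\sum_{i\in S}\mu_i(1-x_i), \tag{11}$$
*where $\mu_i=\lceil\gamma_i/\delta\rceil$ in the case of $f$, and $\mu_i=1$ in the case of $h$.*

**Proof.** Subtracting the slack of (2) from the slack of $a^Tx\ge d$ gives
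$$\sum_{i\in L}(a_i-\delta)x_i-\sum_{i\in S}(a_i-\gamma_i)(1-x_i)>0.$$
Since $a_i-\delta\le\Delta$ for $i\in L$, it suffices to show that $a_i-\gamma_i\ge\mu_i\Delta$ for $i\in S$.

For $f$, write $a_i=ra^++\rho$, with $r$ integral and $0\le\rho<a^+$. Then $a_i-\gamma_i=r\Delta+\min\{\rho,\Delta\}$. Also, $\mu_i=r$ if $\rho\le\Delta$, and $\mu_i=r+1$ otherwise. The claim follows.

For $h$, let $T$ consist of one item of $L$ of weight $a^+$. This shows that $h(a_i)\le\max\{0,a_i-\Delta\}$. As $h(a_i)>0$, we obtain $a_i-h(a_i)\ge\Delta$. □

**Proposition 1** *In instance $j$, suppose that $P\subseteq Q$ and $x^\varepsilon\in Q$, where $0<\varepsilon\le\varepsilon_0$. Then $x^\varepsilon$ satisfies every cut of level less than $j$ derived from a source for $Q$.*

**Proof.** Suppose that such a cut $\pi^Tx\ge\pi_0$ is violated, and put $\eta=A/50$. By Lemma 3, we can scale the cut so that
$$|\pi_0-\alpha_0|+\sum_{i\in N}|\pi_i-\alpha_i|\le\eta. \tag{12}$$
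All $\pi_i$ are then positive, so no variable was complemented in deriving the cut.

From here on, $S$, $C$ and $L$ refer to the derivation of this cut, and $\delta$ denotes the scaled constant term in (1) or (2). Thus
$$\pi_0=\delta+\pi(S). \tag{13}$$
Scaling does not affect the numbers $\mu_i$ in Lemma 4.

*Level 0, in any instance.* Here $\pi_i=\delta$ for all $i\in C$. By (12), the values of $\alpha$ on $C$ differ from each other by at most $\eta$. By (12) and (13), we also have $\alpha_i+\alpha(S)\le\alpha_0+\eta$ for $i\in C$.

Suppose that $C\subseteq I$. It cannot contain both an anchor item and an item of weight at least $3A/2$. So $S$ contains $J$ and at least one small item. Since $\alpha(J)\ge\alpha_0-A$, we get $\alpha_i+\alpha(S)\ge\alpha_0+A$, a contradiction.

Otherwise, $C$ consists of large items that all have the same value of $\alpha$. Then $\alpha_i+\alpha(S)$ is at least $2U$ plus the sum of the distinct values that $\alpha$ takes on $J$. In each instance this is at least $\alpha_0+U$, again a contradiction.

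*Level 1, in instances 2, 3 and 4.* A KCI has $\pi_0=\pi_i$ for $i\in L$. But $\alpha_0\ge\alpha_i+A$ for every item $i$, which contradicts (12).

In the remaining cases the cut has level 2 or 3. Since $x=x^\varepsilon$ satisfies the source, (11) holds. Note also that $\pi_i\le\delta$ on $C$, with equality on the non-empty set $L$. So an item whose coefficient is strictly larger than all others either lies in $S$ or is the only member of $L$.

*Level 2, in instance 3.* We have $(x_1,\dots,x_4)=(\frac35,\frac35,\frac25,\frac45)$, and all small coordinates are at most $\frac12$. Item 4 has the largest coefficient.

If $L=\{4\}$, then $\pi(S)=\pi_0-\pi_4\ge2U-\eta$, so $|S|\ge2$. The right-hand side of (11) is then at least $\frac25+\frac25=x(L)$, a contradiction.

So $4\in S$. Since $\pi(S)<\pi_0<\pi(J)$, one of the items 1, 2, 3 lies in $C$. It follows that $\delta\ge U-\eta$ and $L\subseteq\{1,2,3\}$. Hence $\delta\le U+\eta$ and $\pi_4>2\delta$. Thus $\mu_4\ge3$, and item 4 contributes at least $\frac35$ to the right-hand side of (11). There are now two possibilities.

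* If $S$ contains some $i\in\{1,2,3\}$, then $x(L)\le\frac85-x_i=\frac35+(1-x_i)$.
* If not, then $S$ contains at least two small items, because $\pi(S\setminus\{4\})=\pi_0-\pi_4-\delta\ge U-\eta$. The right-hand side of (11) is then at least $\frac35+1\ge x(L)$.

Both contradict (11).

*Levels 2 and 3, in instance 4.* Here $x_1=\frac12$, all small coordinates are at most $\frac12$, and item 1 has the largest coefficient.

If $L=\{1\}$, then $\pi(S)=\pi_0-\pi_1\ge A-\eta>0$. So $S$ contains a small item $i$, and $x(L)=\frac12\le1-x_i$ contradicts (11).

If $1\in S$, then (13) gives $\pi_0-\pi_1=\delta+\pi(S\setminus\{1\})$. This is at least $\pi_i$ for every small item $i$, whether or not $i\in S$. By (12), every small item then has weight at most $\alpha_0-\alpha_1+\eta=A+\eta$. But some small items have weight at least $3A/2$. □

### 3.5 Adding Chvátal-Gomory cuts

CG cuts can remove $x^\varepsilon$, but they make slow progress towards $x^0$.

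**Proposition 2** *Suppose that $P\subseteq Q$ and $x^\varepsilon\in Q$, where $\varepsilon\le\varepsilon_0$. Let $\varepsilon'=\varepsilon/(1+800/m)$. If $\varepsilon'\ge k^{-k}$, then $x^{\varepsilon'}$ satisfies every CG cut for $Q$.*

**Proof.** Suppose that $x^{\varepsilon'}$ violates the CG cut $\pi^Tx\ge\pi_0$. By Lemma 3(ii),
$$(\varepsilon-\varepsilon')\,\pi(I)=\frac{800}{m}\,\varepsilon'\pi(I)\ge1.$$
Hence $\pi^Tx^\varepsilon\le\pi^Tx^{\varepsilon'}-1<\pi_0-1$. This is impossible, since $x^\varepsilon\in Q$ and $\pi_0=\lceil\min_{y\in Q}\pi^Ty\rceil$. □

**Proof of Theorem 1.** Let $\Lambda=\min\{n/400,(\log W)/8\}$, and let $k$ be the largest integer with $k\lceil\log k\rceil\le\Lambda$. For large $n$ we have $\Lambda\ge\frac54\log n$. So, as $n\to\infty$, we have $k\to\infty$ and $k\log k=(1-o(1))\Lambda$, uniformly in $W$.

Let $m$ be the largest multiple of $20k\lceil\log k\rceil$ that does not exceed $n/20$. Then $m\ge n/40$. Build instance $j$ with these parameters. By (3), it has at most $16m+6\le n$ variables, and its weights are at most
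$$5U\le50mA\le3n\,2^{4\Lambda}\le3n\sqrt W\le W.$$
The target defines a facet by Lemma 3.

By (8), the point $x^{\varepsilon_0}$ lies in $Q_0$ and violates the target. By Proposition 1, it survives every round of level $j-1$. This proves (a).

For (b), let $Q_r$ be the relaxation after $r$ mixed rounds, and put $\varepsilon_r=\varepsilon_0(1+800/m)^{-r}$. Suppose that $x^{\varepsilon_r}\in Q_r$ and $\varepsilon_{r+1}\ge k^{-k}$. Since $x^0\in P$, convexity gives $x^{\varepsilon_{r+1}}\in Q_r$. Propositions 1 and 2 then give $x^{\varepsilon_{r+1}}\in Q_{r+1}$.

As $\varepsilon_r\ge\varepsilon_0\exp(-800r/m)$, it follows by induction that some point of $Q_r$ violates the target whenever
$$r\le\frac m{800}\ln\big(\varepsilon_0k^k\big).$$
Finally, $\log(1/\varepsilon_0)\le\log n+O(1)\le(\frac45+o(1))\Lambda$. So $\log(\varepsilon_0k^k)\ge\Lambda/10$ for large $n$, and the bound on $r$ is $\Omega(n\Lambda)$. □

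### 3.6 A matching upper bound

To match the dependence on $W$, we use a variant of the bit-by-bit argument of Eisenbrand and Schulz [9]; see also [3]. We include the proof for completeness.

**Proposition 3** *Let $Q\subseteq[0,1]^n$ be a rational polytope, and let $\pi^Tx\ge\pi_0$ be valid for its integer points, where $\pi\in\mathbb Z^n_+$. If the binary expansions of the $\pi_i$ contain $b$ ones in total, then the inequality has Chvátal rank at most $n+b$.*

**Proof.** Let $F$ be a face of the cube. Say that a vector $v$ is *settled on $F$ at time $r$* if its minimum over $Q^{(r)}\cap F$ equals its minimum over the integer points of $Q\cap F$, where $\min\emptyset=\infty$. Once settled, a vector remains so.

The vector $\pi$ can be built from 0 by doublings and $b$ additions of unit vectors. We claim that a vector $v$ reached after $s$ additions is settled on $F$ at time $s+\dim F$. Taking $v=\pi$ and $F=[0,1]^n$ then gives the result.

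If $Q\cap F$ has no integer point, the claim follows from (F1) and (F2). Otherwise, we use induction on the number of operations and on $\dim F$. The cases $v=0$ and $\dim F=0$ are trivial, and so is a doubling. So let $v^Tx=w^Tx+x_i$, where $w$ is the previous vector. We may assume that $x_i$ is not constant on $F$, since otherwise $v$ is settled whenever $w$ is.

Let $\beta$ be the minimum of $v$ over the integer points of $Q\cap F$, and let $r=s+\dim F-1$. Since $w$ is settled on $F$ at time $r$, every $x\in Q^{(r)}\cap F$ satisfies $v^Tx\ge\beta-1+x_i$. If $x_i=0$, then $x$ lies in a facet of $F$, on which $v$ is settled at time $r$, and so $v^Tx\ge\beta$. Thus $v^Tx>\beta-1$ throughout the polytope $Q^{(r)}\cap F$. By (F1), the inequality $v^Tx\ge\beta$ holds on $Q^{(r+1)}\cap F$. □

**Corollary 1** *Let $j\in\{1,2,3,4\}$ and $W\ge n^{10}$. Over all knapsack constraints with at most $n$ variables and weights at most $W$, the largest number of mixed rounds of level $j-1$ needed to imply a level-$j$ cut of the constraint is $\Theta(n\min\{n,\log W\})$. The same holds for the largest Chvátal rank of such a cut.*

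**Proof.** A mixed round is at least as strong as a round of CG cuts. So Theorem 1 gives both lower bounds, and it remains to bound the Chvátal rank from above.

At levels 1 to 4, the coefficients in (2) are non-negative integers. For $i\in S$, the point with $x_i=0$ and all other coordinates equal to 1 is feasible, which shows that $\gamma_i\le nW$. Proposition 3 now gives rank $O(n\log W)$, and (F3) gives rank $O(n^2)$. □

**Corollary 2** *The largest Chvátal rank of the continuous relaxation of a single 0-1 knapsack constraint with at most $n$ variables is $\Theta(n^2)$. This order is attained by a facet that comes from one coefficient reduction, and also by a facet that comes from the MIR lifting procedure.*

**Proof.** Apply Theorem 1 with $W=2^n$, using instances 1 and 2. The upper bound is (F3). □

## 4 Concluding Remarks

Each of the two procedures in [14] can yield a facet that its predecessors never reach, and exact lifting of one variable can do the same to both of them. When CG cuts are available, each of these steps can be worth a quadratic number of rounds.

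These results concern the exact derivation of facets. The surviving points violate the targets only slightly, so we do not obtain large integrality gaps. Our rounds also exclude down-lifted cover inequalities and general MIR cuts, such as those that use slack variables. It would be interesting to determine the largest integrality gap that survives unlimited rounds of level 3, and the worst-case split rank of an exactly lifted KCI.
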